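# The exact worst-case cost of averaging in supervised learning from regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning from labeled regions, the functional risk averages the loss over each region, whereas the cheaper average risk applies the loss to the average of the predictor. Their minimizers are known to be $O(h^{1/2})$ apart when the regions have diameter at most $h$. The exact worst-case order of this distance is determined here, in both the uniform and the Hilbert norm. The kernel is translation invariant, with a positive spectral density of finite second moment. In dimension $d\ge2$ and for a fixed small regularization parameter $\lambda$, the order is given by an explicit modulus of the loss. This holds for every nonnegative convex margin loss that is strictly decreasing at the origin and of class $C^3$ outside a bounded interval. For the loss $(1-t)_+^\alpha$, $\alpha\ge1$, the exponent of $h$ is $\min\{2,\max\{\alpha/2,\alpha-1\}\}$. For the hinge loss, small $\lambda$ and $h\le\sqrt\lambda$, the joint order is $h^{1/2}\lambda^{-3/4}$ when $d\ge2$. On the line, with a Sobolev kernel of order at least two, it drops to $h/\lambda$, however many regions are used.

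*Keywords:* learning from regions; box kernels; lower bounds; stability of minimizers; divided differences.

## 1. Introduction

Prior knowledge often assigns a label to a whole region of the input space. Polyhedral regions were incorporated into support vector machines in [2], and multi-dimensional intervals ("boxes") were treated by means of box kernels in [3]. Gnecco, Gori, Melacci and Sanguineti [1] gave a variational theory of this setting. Their *functional risk* $R$ integrates the loss over each region, and its minimizer $f^\circ$ solves an integral equation. Their *average risk* $R_m$ evaluates the loss at the mean of the predictor, and its minimizer $f_m^\circ$ is a finite kernel expansion. The replacement of $R$ by $R_m$ is justified by [1, Proposition 6], which gives
$$\|f^\circ-f_m^\circ\|_\infty=O(h^{1/2})$$
for differentiable convex losses and regions of diameter at most $h$.

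The same replacement occurs elsewhere. Muandet et al. [4, Theorem 3] bound the difference between the two losses for support measure machines. Dao et al. [5] compare the two minimizers for smooth, strongly convex losses, and identify a second-order variance term. Square-root estimates for minimizers are classical in variational analysis [6], and hold for kernel machines with Lipschitz losses under perturbations of the kernel [7]. For the quadratic loss, Eckstein, Iske and Trabs [8] prove Lipschitz stability in the Wasserstein distance. We are not aware of an earlier determination of the order of $f^\circ-f_m^\circ$.

We determine this order in the worst case, under Assumptions 1 and 2 below. They cover the Sobolev spaces $W^{k,2}$ with $k>d/2+1$, the Gaussian kernel, and the usual classification losses. Write the loss as $\varphi(yf(x))$. For an interval $I$, let $S(I)$ be the slope of the chord of $\varphi'$ over $I$, and $e(I)$ the largest deviation of $\varphi'$ from that chord. Theorem 1 states that, for $d\ge2$ and a fixed small regularization parameter $\lambda$, the worst-case distance as $h\to0$ has the order of
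$$\sup_{|I|\le h}\left(|I|^2S(I)+\frac{e(I)}{\sqrt{1+S(I)}}\right),$$
where $I$ ranges within a fixed bounded interval. One box and a bounded number of points attain this order. Some instances follow.

| Loss | Worst-case order ($d\ge2$) |
|---|---|
| $(1-t)_+^\alpha$, $1\le\alpha\le2$ | $h^{\alpha/2}$ |
| $(1-t)_+^\alpha$, $2\le\alpha\le3$ | $h^{\alpha-1}$ |
| $(1-t)_+^\alpha$, $\alpha\ge3$; quadratic; logistic | $h^2$ |

So the exponent $1/2$ of [1] cannot be raised over the class of differentiable losses. For smooth losses it can be raised to $2$, and no further.

For the hinge loss and small $\lambda$, Theorem 2 also gives the exact dependence on $\lambda$, and shows that the line is exceptional. For $d=1$ and a Sobolev kernel, the distance is linear in $h$, uniformly in the number of regions. The reason is that two nearby examples on the same level set force the predictor to have a small slope. In higher dimensions they can be separated along the level surface.

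Section 2 fixes the setting. Section 3 treats general convex losses, and Section 4 the hinge loss. Section 5 discusses the scope of the results. Two appendices prove auxiliary lemmas.

## 2. The two risks and their distance

A *sample* is a finite list $(\mathcal X_\kappa,y_\kappa)$, $\kappa=1,\dots,\ell$, with repetitions allowed. Here $y_\kappa\in\{-1,1\}$, and $\mathcal X_\kappa\subset\mathbb R^d$ is a bounded set carrying a probability measure $\mu_\kappa$. This includes the normalized weights of [1, Propositions 4–6]. Points carry Dirac measures, and the boxes in our examples carry uniform measures.

**Assumption 1.** *The kernel is $g(x-x')$, where $g(x)=\int\cos(\xi\cdot x)\rho(\xi)\,d\xi$, the function $\rho$ is even and positive, and $\int(1+|\xi|^2)\rho(\xi)\,d\xi<\infty$.*

Let $\mathcal H$ be the associated reproducing kernel Hilbert space, with norm $\|\cdot\|$. We speak of the *Sobolev case* when $\rho$ is comparable to $(1+|\xi|^2)^{-k}$ for an integer $k>d/2+1$. Then $\mathcal H=W^{k,2}$, and $\|f\|$ plays the role of $\|Pf\|$ in [1]. The condition on $k$ is the one that gives the embedding into $C^1$ used in the proof of [1, Proposition 5].

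**Assumption 2.** *The function $\varphi:\mathbb R\to[0,\infty)$ is convex, its right derivative $\psi$ satisfies $\psi(0)<0$, and $\varphi$ is of class $C^3$ outside a bounded interval.*

With $m_\kappa(f):=\int f\,d\mu_\kappa$ and $\lambda>0$, the two risks are
$$R(f):=\frac1\ell\sum_\kappa\int\varphi(y_\kappa f)\,d\mu_\kappa+\frac\lambda2\|f\|^2,\qquad R_m(f):=\frac1\ell\sum_\kappa\varphi(y_\kappa m_\kappa(f))+\frac\lambda2\|f\|^2 .$$
Our $\lambda$ is that of [1] divided by $\ell$. Throughout, $u:=f^\circ-f_m^\circ$ is the difference of their minimizers over $\mathcal H$. We consider two worst cases:

- $\overline E(h)$ is the supremum of $\|u\|$ over all samples whose regions have diameter at most $h$;
- $\underline E(h)$ is the supremum of $\|u\|_\infty$ over the samples formed by points and one box of diameter at most $h$.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. The symbols $c,C$ denote positive constants, and $e_1,\dots,e_d$ the coordinate vectors.

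We collect some standard facts. Put $g_x:=g(\cdot-x)$. The function $g$ has bounded continuous derivatives up to order two, and $\partial_1^2g(0)<0$. The map $x\mapsto g_x$ is $C^1$ into $\mathcal H$, with bounded directional derivatives $D_vg_x$ for unit vectors $v$. Hence
$$\|f\|_\infty+\|\nabla f\|_\infty\lesssim\|f\|,\tag{1}$$
and in particular $\underline E\lesssim\overline E$.

Since $\rho>0$, the functions $g_x$ and $D_{e_i}g_x$ at distinct points $x$ are linearly independent. If $(w_1,\dots,w_n)$ ranges over a compact set of linearly independent tuples in $\mathcal H$, then, uniformly,
$$\Big\|\sum b_iw_i\Big\|_\infty\asymp\Big\|\sum b_iw_i\Big\|\asymp\sum|b_i| .\tag{2}$$

Comparison with $f=0$ shows that both minimizers have norm at most $\sqrt{2\varphi(0)/\lambda}$. By the representer theorem in subdifferential form [9, Chapter 5], they are characterized by
$$f^\circ=-\frac1{\lambda\ell}\sum_\kappa y_\kappa\int s_\kappa(x)g_x\,d\mu_\kappa(x),\qquad f_m^\circ=-\frac1{\lambda\ell}\sum_\kappa y_\kappa\sigma_\kappa\int g_x\,d\mu_\kappa(x),\tag{3}$$
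with measurable $s_\kappa(x)\in\partial\varphi(y_\kappa f^\circ(x))$ and with $\sigma_\kappa\in\partial\varphi(y_\kappa m_\kappa(f_m^\circ))$. In particular, they have bounded second derivatives.

Finally, let $f_1,f_2$ minimize two risks $J_1,J_2$ of the above types, with the same $\lambda$. Strong convexity gives
$$\lambda\|f_1-f_2\|^2\le(J_1-J_2)(f_2)-(J_1-J_2)(f_1).\tag{4}$$
By (1) and (4), the minimizers depend continuously on the positions and sizes of the examples.

## 3. The exact order for convex losses

Fix $T\ge1$ such that $\varphi$ is $C^3$ on $\{|t|>T-1\}$ and $\psi$ is not constant on $[-T,T]$. For a compact interval $I$, the *chord* is the affine function that agrees with $\psi$ at the endpoints of $I$. Let $S(I)\ge0$ be its slope, and let $e(I)$ be its uniform distance from $\psi$ on $I$. By monotonicity, $e(I)\le|I|S(I)$. Define
$$\Omega_1(h):=\sup|I|^2S(I),\qquad\Omega_2(h):=\sup\frac{e(I)}{\sqrt{1+S(I)}},\qquad\Omega:=\Omega_1+\Omega_2,$$
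where the suprema are over $I\subset[-T,T]$ with $0<|I|\le h$.

In this section constants may depend on $g,\varphi,T,\lambda$, and $h$ is sufficiently small. The following lemma is proved in Appendix A.

**Lemma 1.** *The quotient $\Omega_1(h)/h$ is the supremum of the increments of $\psi$ over the intervals of length $h$ in $[-T,T]$, and $h^2\lesssim\Omega_1(h)\lesssim h$. For fixed $M,K\ge1$, every interval $I\subset[-M,M]$ with $|I|\le Kh$ satisfies*
$$|I|S(I)\lesssim\Omega_1(h)/h,\qquad e(I)\lesssim\Omega(h)\sqrt{1+S(I)} .$$
*In particular, $\Omega_1(Kh)\lesssim\Omega_1(h)$ and $\Omega(Kh)\lesssim\Omega(h)$.*

The upper bound comes from comparing the optimality conditions, rather than the values, of the two risks.

**Proposition 1.** *Under Assumptions 1 and 2, $\overline E(h)\lesssim\Omega(h)$ for every $d\ge1$ and every fixed $\lambda>0$.*

PROOF. Put $v_\kappa:=y_\kappa m_\kappa(u)$ and $\bar s_\kappa:=\int s_\kappa\,d\mu_\kappa$. Subtracting the equations (3) and taking the inner product with $u$ gives
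$$\lambda\|u\|^2=\frac1\ell\sum_\kappa\left[(\sigma_\kappa-\bar s_\kappa)v_\kappa-y_\kappa\int(s_\kappa-\bar s_\kappa)(u-m_\kappa(u))\,d\mu_\kappa\right].\tag{5}$$
Fix $\kappa$, drop it from the notation, and set $t:=y\,m(f_m^\circ)$. By (1), there is $h_1\asymp h$ with $|yf^\circ(x)-t-v|<h_1$ on the region. Lemma 1 gives $|s-\bar s|\lesssim\Omega_1(h)/h$, so the integral in (5) is $O(\Omega_1(h)\|u\|)$.

If $|v|\ge h_1$, then $(\sigma-\bar s)v\le0$ by the monotonicity of $\partial\varphi$. Otherwise, $t$ and all the values $yf^\circ(x)$ are interior to $I:=[t-2h_1,t+2h_1]$. Then $\sigma$ and $\bar s$ are within $e(I)$ of the values of the chord at $t$ and $t+v$, respectively. Lemma 1 gives
$$(\sigma-\bar s)v\le2e(I)|v|-S(I)v^2\le2C\Omega(h)\big(1+\sqrt{S(I)}\big)|v|-S(I)v^2\le2C\Omega(h)|v|+C^2\Omega(h)^2 .$$
As $|v|\lesssim\|u\|$, we obtain $\|u\|^2\lesssim\Omega(h)\|u\|+\Omega(h)^2$. ∎

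For the lower bounds, we place a box and a point at prescribed levels of $f_m^\circ$. The background is generated by two opposite examples at distance of order $\sqrt\lambda$; such a pair also appears in an example of [8].

**Lemma 2.** *Let $d\ge2$ and let Assumptions 1 and 2 hold. For every sufficiently small $\lambda$ there are an integer $N$, numbers $a_0,\delta_0>0$, a point $z\neq0$, and a compact convex set $Q$ not containing $\pm z$, with the following property. Let*
$$|t|\le T+1,\qquad0<a\le a_0,\qquad|t_1-t|\le3a,\qquad a\le\delta\le\delta_0 .$$
*Then there exist*

- *a box $\mathcal X\subset Q$ with center $q$, half-side $r\asymp a$ along $e_1$, and half-sides $a^2$ along the other axes;*
- *a point $p\in Q$ with $|p-q|\asymp\delta$,*

*such that the sample formed by $(\mathcal X,1)$, $(p,1)$ and $N$ copies of each of $(z,1)$, $(-z,-1)$ satisfies $\partial_1f^\circ>0$ on $Q$ and*
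$$m_{\mathcal X}(f_m^\circ)=t,\qquad f_m^\circ(p)=t_1,\qquad f_m^\circ=t+a\theta+O(a^2)\ \text{ on }\mathcal X,\tag{6}$$
*where $\theta(x):=(x_1-q_1)/r$. The statement also holds with the point $p$ omitted.*

PROOF. We first construct the background; until it is fixed, constants do not depend on $\lambda$. Choose $r_0,c_0>0$ with $-\partial_1^2g\ge c_0$ on $\{|x|\le4r_0\}$. Assume $\sqrt\lambda\le r_0$ and put $z:=\sqrt\lambda\,e_1$. Let $F$ be the minimizer for the sample $(z,1),(-z,-1)$. It is odd by uniqueness, so (3) gives
$$F=A(g_z-g_{-z}),\qquad-2\lambda A\in\partial\varphi(F(z)).$$
Pick $t_0>0$ with $\psi(t_0)<0$. If $F(z)\le t_0$, then $2\lambda A\ge-\psi(t_0)$. Otherwise, $t_0<A(g(0)-g(2z))$, where $0<g(0)-g(2z)\lesssim\lambda$. In either case $A\gtrsim1/\lambda$.

Put $\gamma:=c_0A\sqrt\lambda\gtrsim\lambda^{-1/2}$. From
$$F(x)=-A\int_{-\sqrt\lambda}^{\sqrt\lambda}\partial_1g(x+\tau e_1)\,d\tau\tag{7}$$
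we get $\partial_1F\ge2\gamma$ and $|\nabla F|\lesssim\gamma$ on $\{|x|\le3r_0\}$. Since $F(0)=0$, there is $r_1\in(0,r_0)$, depending only on $g$, such that
$$\pm F(\pm r_0e_1+x_2e_2)\ge\gamma r_0\qquad\text{for }|x_2|\le2r_1 .$$
Fix $\lambda$ so small that $\gamma r_0\ge T+4$. Set $Q:=\{|x|\le3r_0,\ x_2\ge r_1/2\}$ and $\delta_0:=r_1$.

Now add the box and the point, anywhere in $Q$. On the ball containing all minimizers, both risks differ from the two-point risk by $O(1/N)$. By (4) and (1), we can fix $N$ so that $f=f^\circ$ and $f=f_m^\circ$ both satisfy $|f-F|\le1$ and $\partial_1f\ge\gamma$ on $Q$.

Take $q=q_1e_1+r_1e_2$ and $p=p_1e_1+(r_1+\delta)e_2$, with $(q_1,p_1,r)\in[-r_0,r_0]^2\times[0,a/\gamma]$. The three functions
$$m_{\mathcal X}(f_m^\circ)-t,\qquad f_m^\circ(p)-t_1,\qquad r\,\partial_1f_m^\circ(q)-a$$
are continuous in these parameters. For small $a_0$, each is nonpositive at the lower end of the corresponding parameter and nonnegative at the upper end. By the Poincaré–Miranda theorem [10], they have a common zero.

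At this zero $r\asymp a$, and Taylor's formula gives (6). Moreover,
$$\gamma|p_1-q_1|\le|f_m^\circ(p)-f_m^\circ(q)|+C\delta\lesssim\delta,$$
so $|p-q|\asymp\delta$. Without $p$, the same argument applies with two parameters. ∎

For these samples, let $\mu$ be the uniform measure on $\mathcal X$, let $s,\sigma$ be its subgradients in (3), and put $\bar s:=\int s\,d\mu$ and $b:=\sigma-\bar s$. Then
$$\lambda\ell u=b_+g_z+b_-g_{-z}+b_pg_p+b\int g_x\,d\mu-\int(s-\bar s)(g_x-g_q)\,d\mu,\tag{8}$$
where $b_p$ is the difference of the two subgradients at $p$. By Lemma 1, $|s-\bar s|\lesssim\Omega_1(a)/a$.

The last term of (8) is a dipole inside the box. It accounts for $\Omega_1$.

**Proposition 2.** *Under the hypotheses of Lemma 2, $\underline E(h)\gtrsim\Omega_1(h)$.*

PROOF. Let $a=ch$, with $c$ so small that the boxes of Lemma 2 have diameter at most $h$. By Lemma 1, there is $t\in[-T,T]$ with
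$$\psi(t+a/4)-\psi(t-a/4)\gtrsim\Omega_1(a)/a .$$
Use the sample without $p$. If $\|u\|_\infty\ge a/8$, we are done, because $\Omega_1(h)\lesssim a$.

Otherwise, (6) gives $f^\circ>t+a/4$ where $\theta\ge1/2$, and $f^\circ<t-a/4$ where $\theta\le-1/2$. Also, $s$ is nondecreasing in $x_1$, since $\partial_1f^\circ>0$. Pairing the points with opposite values of $\theta$, we get $B:=\int s\theta\,d\mu\gtrsim\Omega_1(a)/a$. Taylor's formula turns (8) into
$$\lambda\ell u=b_+g_z+b_-g_{-z}+bg_q-rB\,D_{e_1}g_q+O\big(a^2|b|+a\Omega_1(a)\big),$$
with the error measured in the uniform norm. By (2),
$$\|u\|_\infty\ge c(|b|+\Omega_1(a))-C(a^2|b|+a\Omega_1(a))\gtrsim\Omega_1(a)\asymp\Omega_1(h).\qquad∎$$

The term $\Omega_2$ comes from a transfer of weight between the box and the nearby point. Let $\psi_a(t)$ denote the mean of $\psi$ over $[t-a,t+a]$.

**Proposition 3.** *Under the hypotheses of Lemma 2, there is $c_1>0$ such that, for $0<a\le c_1h$ and $|t|<T+1$,*
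$$|\psi(t)-\psi_a(t)|\lesssim\underline E(h)\sqrt{1+S([t-2a,t+2a])} .$$

PROOF. By right continuity, we may assume that $\varphi$ is differentiable at $t$. Choose $c_1$ so that the boxes of Lemma 2 have diameter at most $h$. Put
$$\varepsilon:=\underline E(h),\qquad S:=S([t-2a,t+2a]),\qquad\delta:=\delta_0/\sqrt{1+S} .$$
Since $S\lesssim1/a$, we have $\delta\gtrsim\sqrt a$. By Proposition 2, $a^2S\lesssim\Omega_1(a)\lesssim\varepsilon$.

Consider the sample of Lemma 2 for any admissible $t_1$. It satisfies $\|u\|_\infty\le\varepsilon$, and (8) can be written as
$$\lambda\ell u=b_+g_z+b_-g_{-z}+(b+b_p)g_p+b(g_q-g_p)+O\big(a|b|+\Omega_1(a)\big),$$
with the error measured in $\mathcal H$. The tuples $(g_z,g_{-z},g_p,(g_q-g_p)/|q-p|)$ have a compact closure consisting of linearly independent tuples, because the last entry tends to a directional derivative as $q\to p$. Apply (2), first in the uniform norm and then in $\mathcal H$, and absorb $a|b|$ into $\delta|b|$. This gives
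$$\|u\|+\delta|b|+\delta|b_p|\le C_1\varepsilon,\tag{9}$$
with $C_1$ independent of $t_1$.

Fix $K$ with $K\delta_0^2>\delta_0+2C_1$, and put $\eta:=K\varepsilon\delta$. Let $c_2>0$ be a small constant. If $\varepsilon\delta\ge c_2a$, then
$$|\psi(t)-\psi_a(t)|\le4aS\lesssim\varepsilon\delta S\lesssim\varepsilon\sqrt{1+S},$$
as required. So assume $\varepsilon\delta<c_2a$, and in particular $\eta\le a$. By monotonicity,
$$\int_{t-2a-\eta}^{t+2a}(\psi(\tau+\eta)-\psi(\tau))\,d\tau\ge4a\eta S .$$
Hence there is $\tau\in[t-3a,t+2a]$ such that $\varphi$ is differentiable at $\tau$ and at $\tau+\eta$, and $\psi(\tau+\eta)-\psi(\tau)\ge\eta S/2$.

Suppose that $\psi(t)\ge\psi_a(t)$, and take $t_1:=\tau$. We claim that $u(p)\le\eta$. If not, then $\eta<\varepsilon$, so $K\delta<1$. Moreover, $f^\circ(p)>\tau+\eta$, so $|b_p|\ge\eta S/2$, and (9) gives $K\delta^2S\le2C_1$. Therefore $K\delta_0^2=K\delta^2(1+S)\le\delta_0+2C_1$, a contradiction.

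By the claim, (9), (1) and (6), we have $f^\circ<t+a\theta+\eta'$ on $\mathcal X$, where $\eta'=C(\varepsilon\delta+a^2)$. For small $c_2$ and $h$, we have $\eta'\le a$. The variable $\theta$ is uniform on $[-1,1]$, and $\psi_a$ is $2S$-Lipschitz on $[t-a,t+a]$. Thus
$$\bar s\le\psi_a(t+\eta')\le\psi_a(t)+2S\eta' .$$
Since $\sigma=\psi(t)$, we conclude that
$$\psi(t)-\psi_a(t)\le|b|+2S\eta'\lesssim\varepsilon/\delta+\varepsilon\delta S+a^2S\lesssim\varepsilon\sqrt{1+S} .$$

If $\psi(t)<\psi_a(t)$, take $t_1:=\tau+\eta$. The same argument gives $u(p)\ge-\eta$, then $\bar s\ge\psi_a(t)-2S\eta'$, and then the same bound for $\psi_a(t)-\psi(t)$. ∎

**Theorem 1 (Exact order for convex losses).** *Let $d\ge2$ and let Assumptions 1 and 2 hold. For every sufficiently small fixed $\lambda>0$,*
$$\underline E(h)\asymp\overline E(h)\asymp\Omega(h)\qquad\text{as }h\to0 .$$

PROOF. By Proposition 1, it suffices to show that $\Omega(h)\lesssim\varepsilon:=\underline E(h)$. Put $h':=c_1h/3$. By Lemma 1 and Proposition 2, we may assume $\Omega_2(h')\ge\Omega_1(h')$, and we need only bound $\Omega_2(h')$.

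Choose $I\subset[-T,T]$, of length $l\le h'$, with $\Omega_2(h')\le2e(I)/\sqrt{1+S(I)}$. Let $I^*$ be the concentric interval of length $13l$. Lemma 1 and $e(I)\le lS(I)$ give
$$e(I^*)\lesssim l\sqrt{1+S(I)}\sqrt{1+S(I^*)} .$$
Comparing $\psi$ with the chord of $I^*$ at the endpoints of $I$, we also have $S(I^*)\le S(I)+2e(I^*)/l$. Hence $1+S(I^*)\lesssim1+S(I)$.

Let $a\in[l/4,9l/4]$, and let $t$ be within $3l/2$ of $I$. Then $[t-2a,t+2a]\subset I^*$, and the slope over this interval is at most $13S(I^*)$. By Proposition 3,
$$|\psi(t)-\psi_a(t)|\le D:=C\varepsilon\sqrt{1+S(I)} .\tag{10}$$

Write $\Delta_r(t):=\psi(t+r)-2\psi(t)+\psi(t-r)$. The identity
$$3\psi_{3r/2}(t)=\psi_{r/2}(t-r)+\psi_{r/2}(t)+\psi_{r/2}(t+r)$$
and (10) give $|\Delta_r(t)|\le6D$ for $t\in I$ and $r\in[l/2,3l/2]$. If $t\pm r\in I$, then $r\le l/2$, and the identity
$$2\Delta_r(t)=\Delta_{l+r}(t)+\Delta_{l-r}(t)-\Delta_l(t+r)-\Delta_l(t-r)$$
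gives $|\Delta_r(t)|\le12D$.

We finish with the reflection argument for Whitney's inequality of order two (cf. [11]). Let $w$ be $\psi$ minus its chord over $I$. For $t\in I$, let $r$ be the distance to the nearest endpoint, where $w$ vanishes. Then $2|w(t)|\le|\Delta_r(t)|+e(I)$. Taking the supremum gives $e(I)\le12D$, and so $\Omega_2(h')\lesssim\varepsilon$. ∎

**Corollary 1.** *In the setting of Theorem 1, the order is $h^2$ if $\psi'$ exists and is locally Lipschitz. For $\varphi(t)=(1-t)_+^\alpha$ with $\alpha\ge1$, it is $h^{\min\{2,\max\{\alpha/2,\alpha-1\}\}}$.*

PROOF. In the first case, which includes $\alpha\ge3$, we have $S(I)\lesssim1$ and $e(I)\lesssim|I|^2$, while $\Omega_1(h)\gtrsim h^2$.

Let $1\le\alpha<3$. Then $\Omega_1(h)\asymp h^{\min\{\alpha,2\}}$. Consider an interval $I$ of length $l$ within distance $l$ of the point $1$. Its increment $lS(I)$ is $O(l^{\alpha-1})$, so
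$$\frac{e(I)}{\sqrt{1+S(I)}}\le\min\big\{l\sqrt{S(I)},\,lS(I)\big\}\lesssim l^{\max\{\alpha/2,\alpha-1\}} .$$
The interval centered at $1$ attains this order. On the remaining intervals, either $\psi$ is constant, or $S(I)\asymp r^{\alpha-2}$ and $e(I)\lesssim l^2r^{\alpha-3}$, where $r\ge l$ is the distance from $1$. These estimates give the same upper bound. ∎

## 4. The hinge loss: dimension and regularization

In this section $\varphi(t)=(1-t)_+$, and constants depend only on $g$. Three examples suffice for the lower bounds.

**Proposition 4.** *Let Assumption 1 hold. For all sufficiently small $\lambda$ and $0<h\le c\sqrt\lambda$, there is a sample consisting of two points and one cube of diameter $h$ such that*
$$\|u\|_\infty\gtrsim h^{1/2}\lambda^{-3/4}\quad\text{if }d\ge2,\qquad\|u\|_\infty\gtrsim h/\lambda\quad\text{if }d=1 .$$

PROOF. All $o(\cdot)$ terms refer to $\lambda\to0$ and are uniform in $h$. Choose $z=\zeta e_1$, with $\zeta\asymp\sqrt\lambda$, such that $g(0)-g(2z)=48\lambda$. Put $A:=1/(48\lambda)$ and $F:=A(g_z-g_{-z})$. Then $F(\pm z)=\pm1$ and $\|F\|^2=2A$. As in (7),
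$$\nabla F=2A\zeta\,(n+o(1))\quad\text{on }\{|x|\le2\zeta\},$$
where $n:=-\nabla\partial_1g(0)$ has $n_1>0$, and $A\zeta\asymp1/\zeta$.

Let $\delta:=\sqrt{h\zeta}$ if $d\ge2$, and $\delta:=0$ if $d=1$. By the intermediate value theorem, there is a cube $\mathcal X$ of diameter $h$ and center
$$q=z+\tau e_1+\delta e_2,\qquad|\tau|\lesssim\delta+h,$$
such that $m_{\mathcal X}(F)=1$. For small $c$, it lies in $\{|x|\le2\zeta\}$. Take the sample $(z,1),(-z,-1),(\mathcal X,1)$. Then $f_m^\circ=F$, because (3) holds with subgradients $-1/16,-1/16,0$.

By (3),
$$f^\circ=a_+g_z-a_-g_{-z}+\int g_x\,d\nu,\qquad0\le a_\pm\le\frac1{3\lambda},\qquad0\le\nu\le\frac{\mu}{3\lambda},$$
where $\mu$ is uniform on $\mathcal X$. Let $b$ be the mass of $\nu$. For the hinge loss, $s\in\partial\varphi(t)$ implies $\varphi(t)=-s(1-t)$. Taking the inner product of the expansion with $f^\circ$ therefore gives
$$a_++a_-+b=\frac{R(f^\circ)}\lambda+\frac{\|f^\circ\|^2}2\le\frac{2R(F)}\lambda\le\frac1{24\lambda}+\frac{Ch}{\zeta\lambda}\le\frac1{12\lambda},$$
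provided $c$ is small. It follows that $f^\circ(-z)\le-1$ and $\mu\{f^\circ<1\}\le1/4$.

On $\mathcal X$ we have $F(x)-1=2A\zeta\,(n\cdot(x-q)+o(h))$. Under $\mu$, the variable $n\cdot(x-q)$ is symmetric, with density $O(1/h)$. So $1-F\gtrsim h/\zeta$ on a set of measure at least $1/3$. Consequently, there is $x^*\in\mathcal X$ with
$$u(x^*)\gtrsim h/\zeta .\tag{11}$$

Next, write
$$u=\beta_0g_{-z}+\beta_1\frac{g_z-g_{-z}}{2\zeta}+\int(g_x-g_z)\,d\nu,\qquad\beta_1=2\zeta(a_+-A+b).\tag{12}$$
In $\mathcal H$, the two functions multiplying $\beta_0$ and $\beta_1$ tend to $g_0$ and $D_{e_1}g_0$. The integral equals $b\,(D_{\bar x-z}g_0+o(\delta+h))$, where $\bar x\in\mathcal X$ is the barycenter of $\nu$ (take $\bar x=q$ if $b=0$).

*Case $d\ge2$.* We have $|\bar x-z|\lesssim\delta$ and $(\bar x-z)_2\ge\delta/2$. The independence of $g_0,D_{e_1}g_0,\dots,D_{e_d}g_0$ gives
$$\|u\|_\infty\asymp\|u\|\asymp|\beta_0|+|\beta_1|+b\delta .$$
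If $a_+=0$, the right-hand side is at least $\delta(|b-A|+b)\ge\delta A\asymp\delta/\zeta^2$. If $a_+>0$, then $f^\circ(z)\le1$, so $u(z)\le0$. In this case (11), (1) and $|x^*-z|\lesssim\delta$ give $\|u\|\gtrsim h/(\zeta\delta)=\delta/\zeta^2$. Finally, $\delta/\zeta^2\asymp h^{1/2}\lambda^{-3/4}$.

*Case $d=1$.* Since $u(-z)\le0$, (11) and (1) give $\|u\|\gtrsim h/\zeta^2\asymp h/\lambda$. By (12), $u$ is within $o(h/\lambda)$ of the span of $g_{-z}$ and $(g_z-g_{-z})/(2\zeta)$. On that span the two norms are uniformly equivalent, by (2). ∎

The matching upper bound on the line rests on the next lemma, proved in Appendix B. It says that the derivative of a function on a level set can be multiplied by arbitrary signs and still be interpolated with controlled norm. We write $\|\cdot\|_j$ for the norm of $W^{j,2}(\mathbb R)$.

**Lemma 3.** *Let $k\ge2$ and $f\in W^{k+1,2}(\mathbb R)$. Let $Z$ be a finite subset of $\{|f|=1\}$, and let $|v_z|\le1$ for $z\in Z$. There is $U\in W^{k,2}(\mathbb R)$ such that $U(z)=v_zf'(z)$ on $Z$ and*
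$$\|U\|_k\le C_k\big(\|f\|_{k+1}+\|f\|_k^2\big).$$

**Proposition 5.** *Let $d=1$ in the Sobolev case, and let $\lambda>0$. If every point of a sample of labeled points is moved by at most $h$, then the minimizer changes by $O(h/\lambda)$ in $\mathcal H$, uniformly in the number of points.*

PROOF. By continuity, we may assume that the final positions are distinct. Move the points along segments during unit time, with velocities $|v_i|\le h$. They are distinct at all but finitely many times, and the minimizer is continuous in time. It therefore suffices to bound its upper right speed by $Ch/\lambda$ at each time when the positions $x_i$ are distinct.

Let $f=\sum a_ig_{x_i}$ be the minimizer at such a time, so that $\sum|a_i|\le1/\lambda$. Let $f_\epsilon=\sum a_i^\epsilon g_{x_i^\epsilon}$ correspond to $x_i^\epsilon:=x_i+\epsilon v_i$. Put $M:=\{i:y_if(x_i)=1\}$. For small $\epsilon>0$, continuity gives $a_i^\epsilon=a_i$ for $i\notin M$. Thus
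$$f_\epsilon-f=w+w',\qquad w:=\sum_{i\in M}(a_i^\epsilon-a_i)g_{x_i^\epsilon},\qquad\|w'\|\lesssim\epsilon h/\lambda .$$

Let $U_\epsilon$ be the function of least norm with $U_\epsilon(x_i^\epsilon)=f(x_i)-f(x_i^\epsilon)$ for $i\in M$. The monotonicity of $\partial\varphi$ gives
$$(a_i^\epsilon-a_i)\big(f_\epsilon(x_i^\epsilon)-f(x_i)\big)\le0 .$$
Summing over $M$, we obtain $\langle w,f_\epsilon-f\rangle\le\langle w,U_\epsilon\rangle$. Hence $\|w\|\le\|U_\epsilon\|+\|w'\|$.

The Gram matrix of the points is invertible and continuous at $\epsilon=0$. So $\|U_\epsilon\|/\epsilon$ tends to the least norm of a function taking the values $-v_if'(x_i)$ at $x_i$, $i\in M$. As $k\ge2$, we have $g\in W^{k+1,2}$, and hence $\|f\|_{k+1}\lesssim1/\lambda$. Also $\|f\|_k^2\lesssim1/\lambda$. By Lemma 3, this least norm is $O(h/\lambda)$. ∎

**Theorem 2 (Exact order for the hinge loss).** *Let Assumption 1 hold and let $\varphi(t)=(1-t)_+$. There is $\lambda_0>0$ such that, uniformly in $0<\lambda\le\lambda_0$ and $h>0$,*
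$$\underline E(h)\asymp\overline E(h)\asymp\begin{cases}\min\{\lambda^{-1/2},\ h^{1/2}\lambda^{-3/4}\}&\text{if }d\ge2,\\[2pt]\min\{\lambda^{-1/2},\ h/\lambda\}&\text{if }d=1,\text{ in the Sobolev case.}\end{cases}$$

PROOF. The lower bounds follow from Proposition 4 and the monotonicity of $\underline E$ in $h$.

Both minimizers have norm $O(\lambda^{-1/2})$, which gives the first entry of each minimum. By (1), $|R-R_m|\lesssim h\lambda^{-1/2}$ at both minimizers. Then (4) gives $\|u\|\lesssim h^{1/2}\lambda^{-3/4}$. This is the argument of [1, Proposition 6], with the bound $\|f\|\lesssim\lambda^{-1/2}$.

Let $d=1$, and let $\bar f$ be the minimizer obtained when each region is replaced by its barycenter. By (3), the second derivatives of $\bar f$ and $f_m^\circ$ are $O(1/\lambda)$. For each of these two functions, the mean over a region differs from the value at its barycenter by $O(h^2/\lambda)$. So (4) gives $\|f_m^\circ-\bar f\|\lesssim h/\lambda$.

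Next, approximate each $\mu_\kappa$ weakly by the uniform measures on $n$ points of its support, with repetitions allowed. By (4), the corresponding minimizers tend to $f^\circ$ as $n\to\infty$. Each such sample is obtained by moving $n$ copies of every barycenter by at most $h$. Proposition 5 gives $\|f^\circ-\bar f\|\lesssim h/\lambda$. ∎

**Remark 1.** Some restriction on $\lambda$ is necessary. If $\lambda>g(0)$, then (3) shows that both minimizers take values in $(-1,1)$. The hinge loss is affine there, so $f^\circ=f_m^\circ$.

## 5. Discussion

For $d\ge2$ and small fixed $\lambda$, the worst-case cost of averaging is determined, up to constants, by the one-dimensional modulus $\Omega$ of the loss. Arbitrarily many regions, of arbitrary shapes and with arbitrary normalized weights, are no worse in order than one uniform box surrounded by points. Passing from the uniform norm to the Hilbert norm does not change the order either.

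The results also locate the slack in the square-root argument of [1], which compares the values of the two risks. That argument has the right order in $h$ for the losses $(1-t)_+^\alpha$ with $1\le\alpha\le2$ when $d\ge2$. It loses a square root for smooth losses, and for the hinge loss with a Sobolev kernel on the line.

The lower bounds are worst-case statements: the samples depend on $h$ and may contain examples close to one another. We have not treated Sobolev orders $d/2<k\le d/2+1$. The exact order on the line for other losses or for the Gaussian kernel, and the exact dependence on $\lambda$ for losses other than the hinge, are also left open.

## Appendix A. Proof of Lemma 1

The quantity $|I|S(I)$ is the increment of $\psi$ over $I$, and it grows with $I$. This gives the first assertion and $\Omega_1(h)\lesssim h$. Covering $[-T,T]$ by $\lceil2T/h\rceil$ intervals of length $h$ gives $\Omega_1(h)\gtrsim h^2$. Splitting an interval in two gives $\Omega_1(2h)\le4\Omega_1(h)$.

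For $\Omega_2$, let $I\subset[-T,T]$ have length at most $2h$. Let $I_1,I_2,I_3$ be its left, central and right subintervals of half its length, and put $e^*:=\max_je(I_j)$. The chords of $I_1$ and $I_2$ differ by at most $2e^*$ on $I_1\cap I_2$, hence by at most $6e^*$ on $I_1$. The same holds for $I_3$. So $\psi$ is within $7e^*$ of an affine function on $I$, and $e(I)\le14e^*$. As $S(I_j)\le2S(I)$, we get $\Omega_2(2h)\le14\sqrt2\,\Omega_2(h)$.

Iterating these inequalities settles the intervals $I\subset[-T,T]$ of length at most $Kh$. For small $h$, any other such interval in $[-M,M]$ lies in $\{T-1/2\le|t|\le M\}$, where $\psi$ is $C^2$. There $S(I)\lesssim1$ and $e(I)\lesssim h^2\lesssim\Omega_1(h)$. ∎

## Appendix B. Proof of Lemma 3

We use a local interpolant, in the spirit of the trace theorems of de Boor [12] and Shvartsman [13]. The additional observation is that, on a level set, the size of this interpolant is governed by divided differences of $f^2$ with one repeated node. The Leibniz rule and the mean value theorem for divided differences can be found in [14]. Constants depend only on $k$.

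For $z\in Z$, let $r_z$ be the minimum of $1$ and the distance from $z$ to its $k$-th nearest neighbor in $Z\setminus\{z\}$. Set $r_z:=1$ if there is no such neighbor. Put $I_z:=(z-r_z,z+r_z)$ and $N_z:=(Z\cap I_z)\setminus\{z\}$, so that $|N_z|\le k-1$.

A point $x$ lies in at most $2k$ of the intervals $I_z$. Indeed, if $k+1$ such centers lay on the same side of $x$, the interval of the farthest would contain the other $k$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and define
$$U:=\sum_zv_zU_z,\qquad U_z(x):=f'(z)\,\chi\Big(\frac{x-z}{r_z}\Big)\prod_{w\in N_z}\frac{x-w}{z-w} .$$
Then $U(z)=v_zf'(z)$ on $Z$.

If $r_z<1$, let $w_1,\dots,w_n$ be $n=k$ nearest neighbors of $z$. Those outside $N_z$ are at distance exactly $r_z$, and there is at least one of them. If $r_z=1$, let $w_1,\dots,w_n$ list $N_z$, so that $n\le k-1$. In both cases, scaling and bounded overlap give
$$\|U\|_k^2\lesssim\sum_zr_zB_z^2,\qquad B_z:=\frac{f'(z)}{\prod_{j=1}^n(z-w_j)} .\tag{B.1}$$

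Let $(x_0,\dots,x_{n+1}):=(z,w_1,\dots,w_n,z)$. The function $f^2-1$ vanishes at these nodes and has derivative $2f(z)f'(z)$ at $z$. Hence $(f^2)[x_0,\dots,x_{n+1}]=2f(z)B_z$. The Leibniz rule and $|f(z)|=1$ give
$$|B_z|\le|f[x_0,\dots,x_{n+1}]|+\sum_{j=1}^n|f[x_0,\dots,x_j]|\,|f[x_j,\dots,x_{n+1}]| .\tag{B.2}$$

For $m\in\{k,k+1\}$, define
$$M_m(z)^2:=\frac1{r_z}\int_{I_z}|f^{(m)}|^2+\|f\|_{W^{m,2}(z-1,z+1)}^2 .$$
Bounded overlap gives $\sum_{|z-x|<1}r_z\le4k$ for every $x$, and therefore
$$\sum_zr_zM_m(z)^2\lesssim\|f\|_m^2 .\tag{B.3}$$

Consider divided differences of $f$ with nodes in $\overline{I_z}$. Those of order less than $m$ are $O(M_m(z))$ and also $O(\|f\|_m)$, by the mean value theorem and the Sobolev embedding. Those of order $m$ are $O(M_m(z))$ whenever their nodes have diameter at least $r_z$. To see this, apply the defining recursion at the two extreme nodes, and then the mean value theorem. The resulting bound is $r_z^{-1}\int_{I_z}|f^{(m)}|\lesssim M_m(z)$.

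The first term of (B.2) is thus $O(M_{k+1}(z))$. In each product, the two orders are positive and their sum is at most $k+1$. Since $k\ge2$, one factor has order at most $k-1$, and is $O(\|f\|_k)$. The other factor either has order at most $k-1$, or has order $k$ and nodes $z,w_1,\dots,w_k$. In both cases it is $O(M_k(z))$. Hence
$$|B_z|\lesssim M_{k+1}(z)+\|f\|_kM_k(z),$$
and the lemma follows from (B.1) and (B.3). ∎
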